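# Rapid Mixing Without Counting: Solution Clusters Are Hard to Weigh Under a Pairing Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling and approximate counting are often treated as interchangeable, but the usual reductions run the sampler on many modified instances. We ask whether rapid mixing on the given instance is enough. Under a standard cryptographic assumption (k-Linear in pairing groups, for some fixed k), it is not. For every ε > 0, we construct monotone 2-CNF formulas on N variables whose single-flip Metropolis walk mixes in $N^{1+\varepsilon}$ steps from every solution, yet no classical polynomial-time algorithm approximates their number of solutions within a factor $2^{N^{1-\varepsilon}}$. Under the same assumption, the bias left by a random walk followed by Metropolis moves cannot be removed in general. On certain 2-CNF formulas with two easily found, rapidly mixing clusters, this hybrid has a constant bias that no classical polynomial-time sampler can reduce by any fixed amount.

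## Introduction

A local search sampler for a propositional formula has two jobs. It must spread out evenly inside each cluster of solutions, and it must choose among the clusters in proportion to their sizes. Wei, Erenrich, and Selman (2004) drew this distinction when they introduced the hybrid of random walk and Metropolis moves now known as SampleSAT. In their account, the random walk reaches a cluster C with some probability $P_C$, and the Metropolis moves then give each solution in C probability about $P_C/|C|$. They left two questions. How fast does the walk mix inside a cluster? And can a better strategy make $P_C$ proportional to |C|? On their random instance, a factor of about 10 remained between the most and least frequent solutions.

The first question has been answered for several kinds of solution set, including knapsacks (Morris & Sinclair 2004) and dense monotone sets (Chen 2026). The second may seem to reduce to the first. If there are few clusters, and each is easy to find and to sample, one expects to estimate their sizes and reweight them, since sampling yields approximate counting (Jerrum et al. 1986). That reduction, however, needs samples from formulas in which variables have been fixed. Annealing reductions likewise need samples at other temperatures (Štefankovič et al. 2009). Neither says whether an instance that mixes rapidly can be counted by some other method.

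We will show that in general it cannot, assuming k-Linear in pairing groups. The separation holds for single-site dynamics on the independent sets of a graph. The whole state space mixes in $N^{1+\varepsilon}$ steps, and its size is hard to approximate within $2^{N^{1-\varepsilon}}$ (Theorem 2). Under the same assumption, we answer the second question in the negative. There are 2-CNF formulas on which the two-phase hybrid leaves a bias between about 2 and 8, and this is asymptotically optimal among all polynomial-time samplers (Theorem 4). These results concern classical algorithms and specially constructed instances of unbounded degree.

Both rest on an unconditional embedding theorem. Any walk generated by efficiently invertible moves on an efficiently recognizable set can be simulated by single flips on independent sets. The simulation preserves rapid mixing, and it preserves the approximate count up to a known factor (Theorem 1). We also observe that the counting problem lies in statistical zero knowledge, which explains why we use a cryptographic assumption in place of NP-hardness (Theorem 3).

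Known hardness results for approximate counting (Roth 1996; Sly 2010) come with no mixing guarantee. The closest precedent we know is in black-box groups, where one can sample from a subgroup (Babai 1991) but cannot find its order (Babai & Szemerédi 1984). Such a subgroup has no membership test, so a direct encoding as a formula also produces its cosets, as further clusters. We use a pairing to supply the test. Bhatnagar et al. (2011) relate statistical zero knowledge to a different task, diagnosing the convergence of a chain given by a circuit. Other borrowed techniques are credited where they are used.

## Random Walks and Clusters

The *flip graph* of a set of bit strings joins strings that differ in one bit. The *clusters* of a formula on N variables are the components of the flip graph of its solutions. The *Metropolis walk* is the lazy zero-temperature chain. With probability 1/2 it does nothing. Otherwise it picks a random variable and flips it if the result is a solution. Its *mixing time* is the number of steps needed, from the worst start, to come within total variation distance 1/4 of uniform.

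A graph G defines a monotone 2-CNF formula with a clause $\neg x_u\vee\neg x_v$ for each edge. Its solutions are the independent sets of G, and they form one cluster. We write i(G) for their number.

The *pure random walk* starts from a uniformly random assignment, and repeatedly flips a random variable of a random violated clause. On a satisfiable 2-CNF formula it finds a solution in $O(N^2)$ expected flips (Papadimitriou 1991).

We measure mixing by a Poincaré constant. For a graph Γ with positive vertex weights w, a vertex set U, and a real function f, put

$$\mathrm{Var}_U(f)=\min_c\sum_{v\in U}w(v)(f(v)-c)^2,\qquad \mathcal E_\Gamma(f)=\sum_{uv\in E(\Gamma)}\min(w(u),w(v))\,(f(u)-f(v))^2 .$$

Let κ(Γ) be the least κ ≥ 1 such that $\mathrm{Var}_\Gamma\le\kappa\,\mathcal E_\Gamma$. It is unchanged by rescaling w. Weights are 1 unless stated otherwise. We use two standard facts about unweighted graphs. A connected graph on M vertices has $\kappa\le M^2$, and the constant of a Cartesian product is the largest constant of a factor.

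Suppose a cluster C is a product of h graphs, each with at most $2^{N_0}$ vertices and constant at most κ. Then the transition matrix P of the Metropolis walk satisfies

$$\bigl|\,|C|\,P^t(x,y)-1\bigr|\le\bigl(1+2^{N_0}e^{-t/(2\kappa N)}\bigr)^h-1. \tag{1}$$

To see this, expand $P^t$ in the product eigenbasis of the Laplacian. A Laplacian eigenvalue μ ∈ [0, 2N] contributes $(1-\mu/2N)^t\le e^{-\mu t/2N}$. Now apply Cauchy–Schwarz in each factor.

## Counting results

An *explicit space* consists of:

- a set $S\subseteq\{0,1\}^m$, given by a membership circuit;
- a point $o\in S$;
- permutations $\pi_1,\dots,\pi_d$ of S, with d ≥ 1, given by circuits for them and their inverses.

Its graph joins each x to the points $\pi_j(x)$, and κ(S) is the constant of this graph.

**Theorem 1** *Given an explicit space S with description length s, and a number η ∈ (0,1] with 1/η an integer, one can construct in time poly(s, 1/η) a graph G and a positive integer A such that*

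$$A|S|\le i(G)\le(1+\eta)A|S|.$$

*The flip graph of the independent sets of G has Poincaré constant at most poly(s, 1/η)·κ(S).*

We prove this in the Analysis section. To apply it, we need a rapidly mixing explicit space whose size is hidden.

A *pairing generator* is a randomized polynomial-time algorithm that, on input $1^\lambda$, outputs groups $\mathbb G_1,\mathbb G_2,\mathbb G_T$ of λ-bit prime order p, generators $g_1,g_2$ of the first two, and a nondegenerate bilinear map $\hat e:\mathbb G_1\times\mathbb G_2\to\mathbb G_T$. As with elliptic curves, elements have unique encodings. Recognizing encodings, the group operations, and $\hat e$ take deterministic polynomial time. We write $[X]_i$ for the matrix with entries $g_i^{X_{ab}}$.

**Assumption (k-Linear)** *There are a pairing generator and a fixed k ≥ 1 such that the following holds for both i = 1 and i = 2. Choose $a_1,\dots,a_k\in\mathbb F_p^*$ and $r_1,\dots,r_k\in\mathbb F_p$ uniformly. Given the groups and $[a_1,\dots,a_k,a_1r_1,\dots,a_kr_k,z]_i$, every randomized polynomial-time algorithm has advantage o(1) in distinguishing $z=r_1+\dots+r_k$ from uniform z.*

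For k = 1 this is decisional Diffie–Hellman in both groups, known as SXDH. For k = 2 it is the Decision Linear assumption (Boneh et al. 2004). For general k, see Hofheinz & Kiltz (2007).

Let $\mathcal D(a,b)$ be the distribution of the groups together with $([X]_1,[Y]_2)$, where (X,Y) is a uniform pair of (2k+1)×(2k+1) matrices over $\mathbb F_p$ satisfying

$$\operatorname{rank}X=a,\qquad \operatorname{rank}Y=b,\qquad YX=0 .$$

The next lemma is a rank-hiding argument of a kind familiar in cryptography (Naor & Segev 2009; Brakerski et al. 2010).

**Lemma 1** *Under k-Linear, polynomial-time algorithms have advantage o(1) in distinguishing $\mathcal D(k+1,k)$ from $\mathcal D(k,k+1)$.*

*Proof.* Let M be the (k+1)×(k+1) matrix with rows $(a_je_j,1)$ for j ≤ k and last row $(a_1r_1,\dots,a_kr_k,z)$. A challenge gives us $[M]_i$. The rank of M is k if $z=\sum r_j$, and k+1 otherwise. For uniform z, the second case has probability 1 − 1/p.

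Triples of invertible matrices act on pairs by $(X,Y)\mapsto(PXQ,\,RYP^{-1})$. This action is transitive on the pairs with given ranks and YX = 0. Indeed, P can move the flag im X ⊆ ker Y to any flag of the same dimensions. Then Q and R reach all matrices with that image and that kernel. For known P, Q, R, the action can be computed in the exponent.

Given $[M]_1$, apply a random triple to $X=\mathrm{diag}(M,0_k)$ and $Y=\mathrm{diag}(0_{k+1},I_k)$. The result has law $\mathcal D(\operatorname{rank}M,k)$. Given $[M]_2$, exchange the two starting matrices to obtain $\mathcal D(k,\operatorname{rank}M)$. So both distributions in the lemma are indistinguishable from $\mathcal D(k,k)$. ∎

From a sample of either distribution in Lemma 1, define

$$S=\{[v]_1: Yv=0\}.$$

Membership is tested by checking the encodings and checking that $\prod_b\hat e([v_b]_1,[Y_{ab}]_2)=1$ for every row a. The point o is the identity. The permutations are the multiplications by $[2^lX_b]_1$, where $X_b$ is a column of X and 0 ≤ l < λ.

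The two ranks sum to 2k+1, so the columns of X span ker Y. Every $g\in S$ is therefore a product of at most ℓ = (2k+1)λ of our multipliers. We apply the usual diameter argument (Aldous 1987). Each multiplier y satisfies $\|f(\cdot\,y)-f\|_2^2\le2\mathcal E_S(f)$, so the triangle inequality gives

$$\mathrm{Var}_S(f)=\frac1{2|S|}\sum_{g\in S}\|f(\cdot\,g)-f\|_2^2\le\ell^2\,\mathcal E_S(f).$$

Thus S is an explicit space of description length poly(λ), with

$$|S|=p^{\operatorname{rank}X},\qquad \kappa(S)\le(2k+1)^2\lambda^2. \tag{2}$$

**Theorem 2** *Assume k-Linear and fix ε ∈ (0,1). There is a class of graphs with the following properties.*

*(a) On each N-vertex graph in the class, the Metropolis walk on independent sets has mixing time at most $N^{1+\varepsilon}$.*

*(b) No randomized polynomial-time algorithm approximates i(G) within a factor $2^{N^{1-\varepsilon}}$, with probability at least 2/3, on every graph in the class.*

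*Proof.* Apply Theorem 1 to S with η = 1. For some constant c ≥ 1, the resulting graph has $N_0\le\lambda^c$ vertices, and its flip graph has $\kappa\le\lambda^c$. Let G consist of $h=\lambda^{\lceil3c/\varepsilon\rceil}$ disjoint copies. Then $N=hN_0$ and $N^\varepsilon\ge\lambda^{3c}$. The class consists of all graphs obtained in this way, from either distribution, for sufficiently large λ.

By (1), the mixing time is at most $\lceil2\kappa N(N_0+\ln4h)\rceil\le N^{1+\varepsilon}$. This proves (a).

Since $N^{1-\varepsilon}\le h$, an estimate as in (b) is accurate within $2^h$. It is at most $(4Ap^k)^h$ when X has rank k, and at least $(Ap^{k+1}/2)^h$ when X has rank k+1. For p > 8 these ranges are disjoint. Both G and A are computed from $([X]_1,[Y]_2)$ in polynomial time, so we contradict Lemma 1. ∎

One might hope to replace the assumption by NP ⊄ BPP. A short observation shows the obstacle.

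**Theorem 3** *Consider inputs $(G,1^t,j)$, with the promise that the Metropolis walk on the independent sets of G has mixing time at most t. Distinguishing $i(G)\ge2^{j+2}$ from $i(G)\le2^{j-2}$ is in the class SZK of promise problems with statistical zero-knowledge proofs.*

*Proof.* Run the walk for O(t log 2N) steps from the empty set. This gives a polynomial-size circuit whose output, on uniform input bits, is within distance δ = 1/(8N) of uniform. Its entropy differs from $\log_2i(G)$ by at most $\delta N+H_2(\delta)<1$, where $H_2$ is binary entropy. Deciding whether a circuit's output has entropy at least j+1 or at most j−1 is in SZK (Goldreich et al. 1999). ∎

Hence this problem is not NP-hard under many-one reductions unless the polynomial hierarchy collapses (Fortnow 1987; Boppana et al. 1987). Trying every j gives a constant-factor approximation, so the conclusion of Theorem 2 itself implies that SZK contains a problem outside promise-BPP.

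## Improving uniformity: A barrier

By a *sampler* we mean a randomized polynomial-time algorithm that outputs a solution with probability at least 1/2, and otherwise reports failure. Output probabilities are conditional on success. The *bias* is the ratio of the largest to the smallest output probability of a solution. This is the quantity measured by Wei et al.

We use the two-phase idealization from their analysis. The *hybrid* runs the pure random walk until it finds a solution, giving up after $N^3$ flips. It then makes $4N^3$ steps of the Metropolis walk.

Given disjoint graphs $G_0,G_1$ and an integer M ≥ 2, let F have a variable $x_v$ for each vertex, and selector variables $s_1,\dots,s_M$. Its clauses are:

- $\neg x_u\vee\neg x_v$ for each edge of either graph;
- $\neg s_i\vee s_{i+1}$ and $s_i\vee\neg s_{i+1}$ for i < M;
- the *links* $\neg x_v\vee\neg s_1$ for $v\in G_0$, and $\neg x_v\vee s_1$ for $v\in G_1$.

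This formula has exactly two clusters. In cluster $C_b$ all selectors equal b, and the true vertices form an independent set of $G_b$. Let ρ(F) be the ratio of the larger cluster size to the smaller.

**Theorem 4** *Assume k-Linear and fix an integer j ≥ 2. There is an infinite class of these 2-CNF formulas, with $2^{j-1}-o(1)\le\rho(F)\le2^{j+1}+o(1)$ as N → ∞, such that:*

*(a) The hybrid succeeds with probability 1 − o(1) and outputs each solution in $C_b$ with probability $(1+o(1))/(2|C_b|)$. Its bias is therefore ρ(F) + o(1).*

*(b) For every fixed δ > 0, no sampler chooses the larger cluster with probability at least 1/2 + δ on all large formulas in the class. In particular, none has bias at most ρ(F) − δ on all of them, and none is within total variation distance 1/7 of uniform on all of them.*

*Proof.* Run the pairing generator on λ and on λ+j, obtaining orders p and q with $2^{j-1}<q/p<2^{j+1}$. Take the product of two independently drawn spaces of the form (2), one for each order. Call it *heavy* if the ranks are chosen to give size $p^kq^{k+1}$, and *light* if they give size $p^{k+1}q^k$. Choose a uniform bit σ. Draw $S_\sigma$ heavy and $S_{1-\sigma}$ light. By four applications of Lemma 1, no polynomial-time algorithm predicts σ from $S_0,S_1$ with probability above 1/2 + o(1).

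Apply Theorem 1 with η = 1/λ to obtain graphs $G_0,G_1$ with factors $A_0,A_1$. We equalize these factors. Say $A_0\ge A_1$, and choose integers a ≥ 0 and λ ≤ c < 2λ with

$$2^ac\le\lambda A_0/A_1<2^a(c+1).$$

Add a separate clique on λ−1 vertices to $G_0$. Add a isolated vertices and a separate clique on c−1 vertices to $G_1$. The Poincaré constants remain polynomial in λ, and now

$$i(G_\sigma)/i(G_{1-\sigma})=(1+O(1/\lambda))\,q/p.$$

Let n be the total number of vertices. Build F with M a fixed power of λ that exceeds λn and both Poincaré constants. The class consists of all such F for sufficiently large λ.

For (a), follow the number of true selectors during the pure random walk, run without a cutoff. Its initial mean is M/2. A violated selector clause has one true and one false variable, so repairing it changes this number by ±1 with equal probability.

The only other changes come from links. Vertex variables occur only negatively, so the walk never sets one to true. Each repair of a link sets one to false with probability 1/2, and flips $s_1$ otherwise. The expected number of flips of $s_1$ caused by links is thus at most n. The walk stops with 0 or M true selectors, and optional stopping gives

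$$\bigl|\Pr[\text{the walk reaches }C_1]-\tfrac12\bigr|\le n/M\le1/\lambda.$$

By Markov's inequality, the cutoff matters with probability O(1/N). In the second phase κ ≤ N, so (1) with h = 1 bounds the relative error by $2^Ne^{-2N}$. This proves (a).

For (b), note that F is built from $S_0,S_1$ without using σ, and its larger cluster is $C_\sigma$. Output the value of $s_1$ in a sampled solution, or a random bit on failure. A sampler violating (b) would then predict σ with probability at least 1/2 + δ/2, which is impossible.

Finally, bias at most ρ − δ gives the larger cluster odds of at least ρ/(ρ−δ). Distance at most 1/7 gives it probability at least 2/3 − 1/7 − o(1). In both cases its probability exceeds 1/2 by a constant. ∎

## Analysis

We now prove Theorem 1. The difficulty is that most independent sets of G will encode nothing meaningful. They must carry little weight in total, and the walk must escape quickly from every one of them.

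We use two comparison lemmas. They are simple forms of the decomposition method (Jerrum et al. 2004) and the path method (Diaconis & Stroock 1991).

**Lemma 2** *Let the vertices of an unweighted graph H be partitioned into nonempty fibers $V_a$, indexed by the vertices of a graph Γ of maximum degree Δ. Give a the weight $w(a)=|V_a|$. Suppose each fiber induces a graph with constant at most $\kappa_1$. Suppose also that, for each edge ab of Γ, H contains a matching of size at least min(w(a),w(b))/Λ between $V_a$ and $V_b$. Then*

$$\kappa(H)\le\kappa_1+3\Lambda(\Delta\kappa_1+1)\,\kappa(\Gamma).$$

*Proof.* Let $\bar f(a)$ be the mean of f on $V_a$. We have

$$\mathrm{Var}_H(f)=\sum_a\mathrm{Var}_{V_a}(f)+\mathrm{Var}_\Gamma(\bar f),$$

and the sum over a is at most $\kappa_1\mathcal E_H(f)$. For each edge uv of the matching $M_{ab}$, write $\bar f(a)-\bar f(b)$ as the sum of $\bar f(a)-f(u)$, $f(u)-f(v)$, and $f(v)-\bar f(b)$. Squaring and summing gives

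$$|M_{ab}|\,(\bar f(a)-\bar f(b))^2\le3\Bigl(\mathrm{Var}_{V_a}(f)+\mathrm{Var}_{V_b}(f)+\sum_{uv\in M_{ab}}(f(u)-f(v))^2\Bigr).$$

Summing over ab yields $\mathcal E_\Gamma(\bar f)\le3\Lambda(\Delta\kappa_1+1)\mathcal E_H(f)$. ∎

**Lemma 3** *Let U be a vertex set in a weighted graph Γ, and let 0 < θ ≤ 1/4. Suppose every v ∉ U has a path of at most ℓ edges to some vertex φ(v), not necessarily in U, such that:*

- *no vertex lies on more than R of these paths;*
- *every vertex on the path of v has weight at least w(v)/C;*
- *w(φ(v)) ≥ (R/θ) w(v).*

*Then $w(U)\ge(1-\theta)\,w(\Gamma)$, and $\mathrm{Var}_\Gamma(f)\le2\,\mathrm{Var}_U(f)+4\ell CR\,\mathcal E_\Gamma(f)$ for every f.*

*Proof.* The map φ is at most R-to-one, so $\sum_{v\notin U}w(v)\le\theta\,w(\Gamma)$. For the second claim, shift f to have weighted mean zero on U, and put $Q=\sum_vw(v)f(v)^2$. Cauchy–Schwarz along the paths gives

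$$\sum_{v\notin U}w(v)f(v)^2\le2\sum_{v\notin U}w(v)\Bigl(f(\varphi(v))^2+(f(v)-f(\varphi(v)))^2\Bigr)\le2\theta Q+2\ell CR\,\mathcal E_\Gamma(f).$$

Hence $Q\le\mathrm{Var}_U(f)+Q/2+2\ell CR\,\mathcal E_\Gamma(f)$. Since $\mathrm{Var}_\Gamma(f)\le Q$, the claim follows. ∎

The construction has three steps. Throughout, θ = η/4, and "poly" means a fixed polynomial in s and 1/η.

### Step 1: From permutations to single flips

We copy and erase, as in reversible computation (Bennett 1973). Encode $x\in\{0,1\}^m$ as x followed by its complement, so that every code has exactly m ones. Use registers $R_0,\dots,R_d$ of 2m bits each, and one flag for each j = 1,…,d. The *rest state* of x has the code of x in $R_0$ and zeros elsewhere.

For x ∈ S and each j, the following *route* leads from the rest state of x to that of $\pi_j(x)$. Writing and erasing change one bit at a time, from left to right.

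1. Write the code of x into $R_j$, then erase $R_0$.
2. Raise flag j.
3. Write the code of $\pi_j(x)$ into $R_0$, then erase $R_j$.
4. Lower flag j.

Let $T\subseteq\{0,1\}^n$ be the set of all states on all routes. A route has 4m+1 interior states, and each one determines j. It also determines x. Either $R_j$ holds the full code of x, or $R_0$ holds the full code of x (flag down) or of $\pi_j(x)$ (flag up). The flag and the numbers of ones in the two registers determine the position along the route. Hence

$$|T|=(1+d(4m+1))\,|S|.$$

The set T has a membership circuit of polynomial size: decode x, test that x ∈ S, and replay the route.

Let the fiber of x consist of its rest state and the interior states of its d routes. The fibers are connected and have equal, polynomial size. Fibers of adjacent points of S are joined by an edge. Lemma 2 gives κ(T) ≤ poly·κ(S) for the flip graph of T.

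Finally, XOR every state with the rest state of o, so that **0** ∈ T.

### Step 2: A local cost function with no traps

Let the circuit for T have L gates of fan-in at most two, listed in evaluation order with the output last. We keep two copies, so that one can vouch for the current state while the other is recomputed. This device comes from local search reductions (Krentel 1990; Schäffer & Yannakakis 1991). Here we need it with polynomially bounded costs.

Copy a ∈ {0,1} has an input $z^a\in\{0,1\}^n$ and a *tape* of L two-bit cells, one for each gate. The pattern 00 is blank, 10 holds the value 0, and 01 holds the value 1. One further bit c names the *active* copy, and the other copy is *passive*. There are ν = 1 + 2n + 4L bits in all.

A nonblank cell is *faulty* if any of the following holds:

- it is 11;
- the preceding cell exists and is blank;
- a cell that feeds its gate holds no value;
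- its value differs from the value of its gate on the current arguments.

This condition depends on at most eight bits. A tape without faults holds a correct prefix of the computation on $z^a$, followed by blanks.

Let $\Phi_a$ be the number of faulty cells on tape a, multiplied by the number of ones on that tape. Let $\alpha_a$ be the second bit of its last cell, which signals acceptance. Let D be the Hamming distance between $z^0$ and $z^1$, and let |z| be the number of ones in z. Define

$$\mathrm{cost}=(n+2)(\Phi_0+\Phi_1)+\binom D2+(1-\alpha_c)(1+|z^c|).$$

Let Z be the set of states of cost zero. In such a state, the active input lies in T and the active tape is complete. The passive input is any string within distance one of the active input, and the passive tape is any correct prefix. Therefore

$$|Z|=2(n+1)(L+1)\,|T|.$$

Partition Z into fibers according to the active input z. These have equal, polynomial size. Each is connected: erase the passive tape, make the passive input equal to z, and fill the tape, after which c can be flipped. If z and z′ are adjacent in T, take these as the two inputs and fill both tapes. Flipping c then passes between their fibers. Lemma 2 gives κ(Z) ≤ poly·κ(T).

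From every state outside Z, we can lower the cost by at least one without ever raising it. There are three cases.

*Some tape has a fault.* Clear a one in its last nonblank cell. No new fault appears, and the number of ones drops, so $\Phi_a$ falls by at least one. The first term of the cost falls by at least n+2, while the last rises by at most n+1.

*There are no faults, and D ≥ 2.* Erase the passive tape from its end, which leaves the cost unchanged. Then flip a passive input bit to reduce D.

*There are no faults, D ≤ 1, and $\alpha_c=0$.* If $z^c=\mathbf 0$, complete the active tape. The cost becomes zero because **0** ∈ T. Otherwise, erase the passive tape, make the passive input equal to $z^c$, clear one of its ones, and flip c. The cost is constant until the last flip, when it falls by one.

After removing loops, these paths have length at most ν. A given state lies on at most ν+1 paths of the first kind. A path of another kind starts at a state with no faults. That state is determined by c, the two inputs, and the two prefix lengths. Its inputs differ in at most two bits from those of any state on the path. So a given state lies on at most $2(L+1)^2(2n+1)^2\le\nu^4$ such paths.

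Let $\Gamma_\beta$ be the full cube $\{0,1\}^\nu$ with weights $e^{-\beta\,\mathrm{cost}}$. If $\beta\ge\ln(2\nu^4/\theta)$, then Lemma 3 applies with U = Z, $R=2\nu^4$, and C = 1. It gives

$$|Z|\le\sum_xe^{-\beta\,\mathrm{cost}(x)}\le\frac{|Z|}{1-\theta},\qquad \kappa(\Gamma_\beta)\le\mathrm{poly}\cdot\kappa(S). \tag{3}$$

Expanding the products writes the cost as a sum of u = poly functions, with repetitions, each taking values in {0,1} and depending on at most nine bits. Regard each as a function of exactly nine distinct bits. For each function, list the assignments to its nine bits on which it vanishes, and call these *terms*. The number r of terms satisfies u ≤ r ≤ 512u, since Z is nonempty. A state x satisfies exactly u − cost(x) terms.

### Step 3: From costs to independent sets

An independent set must give up the rewards for one value of a bit before it collects those for the other. Doing this all at once could create an exponential barrier. We therefore replace each bit by a *slider* that moves between its two values in many small steps.

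Set

$$B=\lceil2r\log_2(2\nu^4/\theta)\rceil,\qquad K=rB^8,\qquad \beta=B^9\ln(1+1/K).$$

Then β ≥ B/(2r), so (3) holds. Let b be the least integer with $W=2^b-1\ge9\nu B/\theta$, and put $W'=2^{2b}-1$. The numbers B, K, W, and W′ are polynomially bounded.

The *skeleton* has one slider for each bit i. Slider i has vertices (i,0,l) and (i,1,l) for 1 ≤ l ≤ B, with an edge between (i,1,l) and (i,0,l′) whenever l′ ≤ l. Its maximal independent sets are the *positions*

$$\{(i,1,l):l\le t\}\cup\{(i,0,l):l>t\},\qquad t=0,\dots,B.$$

Positions 0 and B represent the values 0 and 1. Consecutive positions are linked by one deletion followed by one insertion. Call (i,0,1) and (i,1,B) the *end vertices*. They occur only in positions 0 and B, respectively.

The graph G is obtained in two operations.

1. Replace each end vertex by 2b twins, and every other skeleton vertex by b twins. Twins of one vertex are mutually nonadjacent. Twins of adjacent vertices are completely joined.
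2. For each term $x_{i_1}=a_1,\dots,x_{i_9}=a_9$ and each $(l_1,\dots,l_9)\in[B]^9$, add a new clique of K vertices. Join one designated vertex of this clique to all twins of the nine vertices $(i_j,1-a_j,l_j)$.

An independent set of G projects to the set I of skeleton vertices that have a twin present. Call a clique *open* if none of its nine skeleton vertices is in I, and let ω(I) count the open cliques. An open clique has K+1 possible states, and a closed clique has K. The number of independent sets projecting to I is thus

$$w(I)=K^{rB^9}(1+1/K)^{\omega(I)}\prod_{v\in I}W_v,$$

where $W_v=W'$ for end vertices and $W_v=W$ otherwise. Let Γ be the flip graph of the independent sets of the skeleton, with these weights. Its degree is at most 2νB, and w(Γ) = i(G).

We first compare the flip graph of G with Γ. The fiber over I is a Cartesian product. Each factor is either the flip graph of the nonempty subsets of a set of twins, or the star formed by the states of a clique. So $\kappa_1\le\max(W',K+1)^2$.

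For an edge between I and I ∪ {v}, consider the members of the latter fiber that contain only the first twin of v. There are $w(I\cup\{v\})/W_v$ of them, and deleting that twin matches them into the fiber of I. Lemma 2 applies with Λ = W′. It therefore remains to estimate w(Γ) and κ(Γ).

We need two properties of ω. First, a skeleton vertex is attached to at most $rB^8=K$ cliques. Inserting it multiplies w by at least $W(1+1/K)^{-K}\ge W/3$. Deleting it never decreases ω.

Second, suppose I is maximal, with slider positions $t_1,\dots,t_\nu$. Each term then contributes to ω a product of nine factors: $t_i$ for a condition $x_i=1$, and $B-t_i$ for a condition $x_i=0$. The nine bits are distinct, so ω is affine in each $t_i$ separately.

Let $I_x$ be the set with positions $t_i=Bx_i$, and let $U=\{I_x:x\in\{0,1\}^\nu\}$. Then $\omega(I_x)=B^9(u-\mathrm{cost}(x))$, so

$$w(I_x)=A'e^{-\beta\,\mathrm{cost}(x)},\qquad A'=(W^{B-1}W')^\nu K^{(r-u)B^9}(K+1)^{uB^9}. \tag{4}$$

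We apply Lemma 3 to Γ and U. There are two kinds of set I outside U.

*I is not maximal.* Insert a vertex. The weight grows by a factor of at least W/3.

*I is maximal, and some slider has 0 < t < B.* Move that slider to an end, in a direction in which ω does not decrease. Such a direction exists because ω is affine in t. The weight stays at least w(I)/W along the way. It finishes at least $W'/W>W$ times as large as w(I), because the last insertion is an end vertex.

These paths have at most 2B edges. A given set lies on at most 1 + νB paths of the first kind. It lies on at most νB paths of the second kind, since the moving slider and its initial position determine the start. We may take R = 3νB and C = W, because W/3 ≥ R/θ. Lemma 3 gives

$$w(U)\ge(1-\theta)\,w(\Gamma),\qquad \mathrm{Var}_\Gamma(f)\le2\,\mathrm{Var}_U(f)+\mathrm{poly}\cdot\mathcal E_\Gamma(f). \tag{5}$$

To bound $\mathrm{Var}_U$, consider adjacent points x and y of the cube. Join $I_x$ to $I_y$ by moving one slider from end to end in 2B flips. Along this path, ω is at least the smaller of its two end values. The product of the factors $W_v$ is at least 1/W′ times its value at the ends. Every weight on the path is therefore at least $\min(w(I_x),w(I_y))/W'$.

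Each edge of the path has a nonmaximal endpoint, which identifies the moving slider and all the other bits. Paths for different cube edges are therefore edge-disjoint. By (4) and Cauchy–Schwarz,

$$\mathrm{Var}_U(f)\le2BW'\,\kappa(\Gamma_\beta)\,\mathcal E_\Gamma(f).$$

With (3) and (5), this gives κ(Γ) ≤ poly·κ(S), which proves the mixing claim.

For the count, (3), (4), and (5) give

$$A'|Z|\le i(G)\le(1-\theta)^{-2}A'|Z|\le(1+\eta)A'|Z|.$$

Take $A=2(n+1)(L+1)(1+d(4m+1))\,A'$. Both G and A can be computed in polynomial time from the description of S. This completes the proof of Theorem 1. ∎

## Conclusions

Exploring a cluster and weighing it are different computational problems. Under the k-Linear assumption, the first can be easy while the second is intractable, even for single flips on 2-CNF formulas. A hybrid sampler may find every cluster and mix rapidly in each, and still have a bias that no efficient classical method can reduce. Guarantees of almost uniform sampling therefore need further structure, such as rapid mixing that survives the fixing of variables.

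Three questions remain. Our graphs have unbounded degree, and it would be interesting to obtain the separation at degree six, where counting without a mixing promise becomes hard (Sly 2010). We do not know whether a mixing time of O(N log N) is enough for counting. Finally, quantum computers break pairing assumptions, so a separation against quantum algorithms would need a different explicit space. Theorem 1 would apply to such a space unchanged.

## References

Aldous, D. 1987. On the Markov chain simulation method for uniform combinatorial distributions and simulated annealing. *Probab. Eng. Inform. Sci.* 1.

Babai, L. 1991. Local expansion of vertex-transitive graphs and random generation in finite groups. In *Proc. STOC*.

Babai, L., and Szemerédi, E. 1984. On the complexity of matrix group problems I. In *Proc. FOCS*.

Bennett, C. H. 1973. Logical reversibility of computation. *IBM J. Res. Dev.* 17.

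Bhatnagar, N.; Bogdanov, A.; and Mossel, E. 2011. The computational complexity of estimating MCMC convergence time. In *Proc. RANDOM*.

Boneh, D.; Boyen, X.; and Shacham, H. 2004. Short group signatures. In *Proc. CRYPTO*.

Boppana, R.; Håstad, J.; and Zachos, S. 1987. Does co-NP have short interactive proofs? *Inform. Process. Lett.* 25.

Brakerski, Z.; Kalai, Y. T.; Katz, J.; and Vaikuntanathan, V. 2010. Overcoming the hole in the bucket: Public-key cryptography resilient to continual memory leakage. In *Proc. FOCS*.

Chen, Y. 2026. Mixing time under monotone censoring. With an appendix by Y. Peres. arXiv:2609.16515.

Diaconis, P., and Stroock, D. 1991. Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Probab.* 1.

Fortnow, L. 1987. The complexity of perfect zero-knowledge. In *Proc. STOC*.

Goldreich, O.; Sahai, A.; and Vadhan, S. 1999. Can statistical zero knowledge be made non-interactive? In *Proc. CRYPTO*.

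Hofheinz, D., and Kiltz, E. 2007. Secure hybrid encryption from weakened key encapsulation. In *Proc. CRYPTO*.

Jerrum, M.; Son, J.-B.; Tetali, P.; and Vigoda, E. 2004. Elementary bounds on Poincaré and log-Sobolev constants for decomposable Markov chains. *Ann. Appl. Probab.* 14.

Jerrum, M.; Valiant, L.; and Vazirani, V. 1986. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43.

Krentel, M. 1990. On finding and verifying locally optimal solutions. *SIAM J. Comput.* 19.

Morris, B., and Sinclair, A. 2004. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.* 34.

Naor, M., and Segev, G. 2009. Public-key cryptosystems resilient to key leakage. In *Proc. CRYPTO*.

Papadimitriou, C. H. 1991. On selecting a satisfying truth assignment. In *Proc. FOCS*.

Roth, D. 1996. On the hardness of approximate reasoning. *Artificial Intelligence* 82.

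Schäffer, A., and Yannakakis, M. 1991. Simple local search problems that are hard to solve. *SIAM J. Comput.* 20.

Sly, A. 2010. Computational transition at the uniqueness threshold. In *Proc. FOCS*.

Štefankovič, D.; Vempala, S.; and Vigoda, E. 2009. Adaptive simulated annealing: A near-optimal connection between sampling and counting. *J. ACM* 56.

Wei, W.; Erenrich, J.; and Selman, B. 2004. Towards efficient sampling: Exploiting random walk strategies. In *Proc. AAAI*.
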